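\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Kg}{\mathsf{K}}
\DeclareMathOperator{\diag}{diag}

\title{Exact Linearization of Multiple-Attractor Dynamical Systems\\ in Any Dimension through Weighted Laplacian Eigenmaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sampled trajectories of a stable Dynamical System (DS) can be represented by path graphs whose last nodes are joined in a small graph, the core. Fichera and Billard proved that Laplacian eigenvectors straighten these paths in the plane when the core is a cycle and all paths have the same length. In higher dimension only approximate linearity was known. We prove exact linearity in every dimension $d\ge2$ and for arbitrary lengths, by choosing the weights on the core. The core may be any 2-connected graph with a complete minor on $d+1$ nodes, and for $d=2,3$ this condition is also necessary. Weights cannot be dispensed with: under unit weights, the lowest eigenvectors fail for almost all lengths. With explicit weights on the paths as well, the embedded samples solve $\dot\bu=-\alpha\bu$ exactly, at arbitrary sampling times. The embedding then extends to a change of coordinates that linearizes the DS on its whole basin of attraction, subject in the plane to a necessary condition on cyclic order. For complete cores we give all weights in closed form, with a spectral gap that persists as the sampling is refined.
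\end{abstract}

\section{Introduction}
A Dynamical System (DS) $\dot\bx=\bff(\bx)$ in $\R^d$ is often known only through a few trajectories. A model fitted to them should converge to the same attractor $\bx^*$. This is guaranteed if the model is written in coordinates $\bu=\psi(\bx)$, with $\psi(\bx^*)=0$, in which it reads
\begin{equation}\label{eq:linear}
\dot\bu=-\alpha\bu,\qquad\alpha>0 .
\end{equation}
We study when such coordinates are given, on the samples, by eigenvectors of a graph Laplacian.

\subsection{Learning Stable Dynamical Systems in a Latent Space}
\citet{neumann2015}, \citet{perrin2016} and \citet{rana2020} obtain stable models by learning a diffeomorphism to a space with simple dynamics. Following \citet{grune1999}, \citet{kvalheim2025} proved that, for a complete vector field, every asymptotically stable equilibrium can be brought to the form of Eq.~\ref{eq:linear} by a homeomorphism of its basin. The components of this map are Koopman eigenfunctions. \citet{korda2020} construct such functions by prescribing them on a set that each orbit meets at most once. We use both ideas in Sec.~\ref{sec:basin}.

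\subsection{Laplacian Embeddings of Trajectories}
\citet{fichera2022} compute latent coordinates by Laplacian Eigenmaps \citep{belkin2003}. Their graph has one path per trajectory, a cycle through the last nodes, and unit weights. Their Theorem~8 states that eigenvectors sharing an eigenvalue map each path into a line. Their Propositions~4--6 supply two such eigenvectors, monotone along the paths, when there are at least three paths and all have the same length. They observe that further eigenvectors give quasi-linear embeddings. \citet{gupta2022} develop the higher-dimensional case, with nonlinear terms that vanish as the number of samples grows.

To our knowledge these are the strongest results for this construction, and they leave four gaps. Existence of the repeated eigenvalue rests on a rotational symmetry, hence on equal lengths. Exact linearity is limited to dimension two. The embedded samples follow a cosine along each line, so they do not solve Eq.~\ref{eq:linear}. Finally, the embedding is not shown to come from coordinates that linearize the DS.

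\subsection{Graph Spectra with Prescribed Multiplicities}
The link between graph minors and the multiplicity of the second eigenvalue is due to \citet{cdv1990}; see the survey of \citet{hls1999}. Our construction uses his idea of imitating the contraction of an edge by a large weight. The geometry of the resulting embeddings is studied by \citet{hls1995} and \citet{lovasz2017}, and our necessity arguments are of the Perron--Frobenius type used there. In that theory the diagonal of the matrix is free, whereas here it is fixed by the edge weights and the trajectories. Inverse problems for weighted Laplacians are treated by \citet{fallat2024} and \citet{catral2026}. \citet{osting2022} obtains multiple eigenvalues by optimizing weights, and \citet{babecki2022} realize prescribed eigenspaces on dense graphs.

We close the four gaps above by weighting the edges. The main step, Prop.~\ref{prop:core}, produces a lowest nonzero eigenvalue of multiplicity $d$ on a given graph, for arbitrary node masses, with no two nodes embedded on a common line through the origin. It leads to our main result, Thm.~\ref{thm:main}. Sec.~\ref{sec:unit} shows that unit weights do not suffice, and Sec.~\ref{sec:basin} extends the embedding to the basin.

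\section{Problem Formulation}\label{sec:problem}
Let $\bff:\R^d\to\R^d$ be of class $C^\infty$, with $d\ge2$ and flow $\Phi^t$. As in \citet{fichera2022}, the data graph has one connected component per attractor. The kernel of its Laplacian identifies these components for any positive weights. We therefore treat one component at a time, and we take the graph and the sampling times as given.

Fix an asymptotically stable equilibrium $\bx^*$ with basin $\mathcal B$. We observe $K$ trajectories on distinct orbits in $\mathcal B\setminus\{\bx^*\}$. The $k$-th consists of $p_k\ge2$ samples $\bx^k_1,\dots,\bx^k_{p_k}$, taken at times $t^k_1<\dots<t^k_{p_k}$. The lengths and the times are arbitrary.

The graph $G$ has a node $\nu^k_n$ for each sample. Consecutive nodes $\nu^k_n,\nu^k_{n+1}$ are joined by an edge of weight $w^k_n>0$. The \emph{terminal nodes} $\nu^k_{p_k}$ are joined by a connected simple graph $H$ with positive weights, the \emph{core}, whose nodes we label $1,\dots,K$. Let $L=D-A$ be the Laplacian of $G$, with eigenvalues $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$.

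\begin{definition}\label{def:linear}
Suppose that $\lambda_1$ has multiplicity exactly $d$. Let $\bu^k_n\in\R^d$ collect the entries at $\nu^k_n$ of a basis of its eigenspace, and put $\by_k=\bu^k_{p_k}$. The embedding is \emph{linear} if $\by_1,\dots,\by_K$ are pairwise linearly independent and
\[
\bu^k_n=\phi^k_n\,\by_k,\qquad \phi^k_1>\phi^k_2>\dots>\phi^k_{p_k}=1 .
\]
It is \emph{exact} with rate $\alpha>0$ if, in addition, $\bu^k_{n+1}=e^{-\alpha(t^k_{n+1}-t^k_n)}\bu^k_n$ for all $k$ and $n<p_k$.
\end{definition}

Neither property depends on the basis. In a linear embedding the trajectories approach the origin, in their temporal order, along $K$ distinct lines. In an exact one they are sampled solutions of Eq.~\ref{eq:linear}. Our goals are to a) find the cores that admit a linear embedding, b) make the embedding exact, and c) extend it from the samples to $\mathcal B$.

\section{Weighted Graph Embedding and Exact Linearization}\label{sec:embedding}
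We write $\Kg_m$ for the complete graph on $m$ nodes. A graph has a $\Kg_m$ \emph{minor} if it contains $m$ disjoint connected sets of nodes with an edge between any two of them. It is \emph{2-connected} if it has at least three nodes, is connected, and stays connected when any one node is deleted.

\subsection{Determining the Weights that Generate a Linear Embedding}
We begin with a weighted form of the recursion in Lemma~2 of \citet{fichera2022}.

\begin{lemma}\label{lem:recursion}
The equations $Lu=\lambda u$ at the non-terminal nodes of path $k$ are equivalent to
\begin{equation}\label{eq:recursion}
w^k_n\,(u^k_n-u^k_{n+1})=\lambda\sum_{i=1}^n u^k_i,\qquad n=1,\dots,p_k-1 .
\end{equation}
Their solutions are $u^k_n=P^k_n(\lambda)u^k_1$, where $P^k_n$ is a polynomial with $P^k_n(0)=1$.
\end{lemma}
\begin{proof}
The equation at $\nu^k_n$ is $w^k_n(u^k_n-u^k_{n+1})-w^k_{n-1}(u^k_{n-1}-u^k_n)=\lambda u^k_n$, with the second term absent for $n=1$. Eq.~\ref{eq:recursion} is the sum of the first $n$ of these, and it determines $u^k_{n+1}$ from the earlier entries.
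\end{proof}

Call $\lambda>0$ \emph{admissible} if $P^k_n(\lambda)>0$ for all $k$ and $n\le p_k$. Every small enough $\lambda>0$ is admissible. For admissible $\lambda$, define the \emph{profile} and the \emph{mass} of path $k$ by
\begin{equation}\label{eq:mass}
\phi^k_n=\frac{P^k_n(\lambda)}{P^k_{p_k}(\lambda)},\qquad s_k=\lambda\sum_{n=1}^{p_k}\phi^k_n .
\end{equation}
By Eq.~\ref{eq:recursion}, $\phi^k_1>\dots>\phi^k_{p_k}=1$. Two choices of path weights matter most. For unit weights and $\lambda=2-2\cos\theta$ with $0<\theta<\pi$,
\begin{equation}\label{eq:cos}
P^k_n(\lambda)=\frac{\cos((n-\frac12)\theta)}{\cos(\theta/2)},
\end{equation}
so $\lambda$ is admissible when $\theta<\pi/(2\max_kp_k-1)$. For the weights
\begin{equation}\label{eq:expweights}
w^k_n=\frac{\sum_{i=1}^n e^{\alpha(t^k_n-t^k_i)}}{1-e^{-\alpha(t^k_{n+1}-t^k_n)}},
\end{equation}
substitution in Eq.~\ref{eq:recursion} gives $P^k_n(1)=e^{-\alpha(t^k_n-t^k_1)}$, so $\lambda=1$ is admissible.

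The paths act on the core only through their masses. Let $S=\diag(s_1,\dots,s_K)$, let $L_H$ be the Laplacian of the core, and let $0=\mu_0<\mu_1\le\dots\le\mu_{K-1}$ be the eigenvalues of $L_Hy=\mu Sy$. We set $\mu_K=\infty$.

\begin{proposition}\label{prop:reduction}
Let $\lambda$ be admissible and suppose that $\mu_1=\dots=\mu_d=1<\mu_{d+1}$. Then $\lambda_1=\dots=\lambda_d=\lambda$, and the corresponding eigenvectors are $u^k_n=\phi^k_ny_k$ with $L_Hy=Sy$. Moreover, let $R=\max_k\phi^k_1$, and let $c\in(0,1)$ satisfy $\mu_{d+1}\ge1/(1-c)$. Then
\begin{equation}\label{eq:gap}
\lambda_{d+1}\ge\frac{R}{R-c}\,\lambda>\lambda .
\end{equation}
\end{proposition}
\begin{proof}See Appendix~\ref{app:reduction}.\end{proof}

Paths of different lengths generally have different masses, so symmetry no longer supplies a repeated eigenvalue. The next result replaces it.

\begin{proposition}\label{prop:core}
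Let $d\ge2$, let $H$ be 2-connected with a $\Kg_{d+1}$ minor, and let $s_1,\dots,s_K>0$ be arbitrary. There are positive weights on the edges of $H$ such that $\mu_1=\dots=\mu_d=1<\mu_{d+1}$, and such that the rows of a $K\times d$ basis matrix of $\ker(L_H-S)$ are pairwise linearly independent.
\end{proposition}
\begin{proof}See Appendix~\ref{app:core}.\end{proof}

In low dimension no other core works, whatever the lengths and the weights.

\begin{proposition}\label{prop:necessary}
If some positive weights on $G$ give a linear embedding of dimension $d\ge2$, then $H$ is 2-connected. If $d\ge3$, then $H$ also has a $\Kg_4$ minor.
\end{proposition}
\begin{proof}See Appendix~\ref{app:necessary}.\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $d\ge2$, and let the lengths $p_k\ge2$ and the sampling times be arbitrary.
\begin{enumerate}
\item[(a)] Let $H$ be 2-connected with a $\Kg_{d+1}$ minor. For any positive path weights, unit weights included, and any admissible $\lambda$, there are positive core weights such that
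\[
0=\lambda_0<\lambda_1=\dots=\lambda_d=\lambda<\lambda_{d+1}
\]
and the embedding is linear.
\item[(b)] For any $\alpha>0$, the path weights of Eq.~\ref{eq:expweights} with $\lambda=1$ make the embedding in (a) exact with rate $\alpha$. Up to a common factor, no other path weights give an exact embedding with this rate.
\item[(c)] For $d\in\{2,3\}$, positive weights giving a linear embedding of dimension $d$ exist if and only if $H$ is 2-connected and has a $\Kg_{d+1}$ minor. The same holds for exact embeddings.
\end{enumerate}
\end{theorem}
\begin{proof}
For (a), apply Prop.~\ref{prop:core} to the masses of Eq.~\ref{eq:mass}, and then Prop.~\ref{prop:reduction}. This gives $\bu^k_n=\phi^k_n\by_k$, with strictly decreasing profiles and pairwise independent $\by_k$.

For (b), the profile is $\phi^k_n=e^{\alpha(t^k_{p_k}-t^k_n)}$, which is exactness. Conversely, inserting this profile in Eq.~\ref{eq:recursion} shows that $w^k_n$ is $\lambda_1$ times the right side of Eq.~\ref{eq:expweights}.

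Part (c) follows from (a), (b) and Prop.~\ref{prop:necessary}, because a 2-connected graph contains a cycle and hence a $\Kg_3$ minor.
\end{proof}

The weights depend on the graph and the sampling times, but not on $\bff$ or on the positions of the samples.

\subsection{Building the Embedding on a Cycle or a Complete Core}
We first return to the graph of \citet{fichera2022}.

\begin{corollary}\label{cor:cycle}
Let $H$ be a cycle on $K\ge3$ nodes, and let the paths have unit weights and arbitrary lengths. Reweighting the $K$ edges of the cycle gives a linear embedding in the plane. For $3\le d\le K-1$, a linear embedding of dimension $d$ is obtained by adding $(d+1)(d-2)/2$ chords and reweighting the core. Fewer than two chords never suffice for $d\ge3$.
\end{corollary}
\begin{proof}
Select $d+1$ nodes of the cycle, and join every two that are not consecutive among the selected nodes. The result is 2-connected and has a $\Kg_{d+1}$ minor, so Thm.~\ref{thm:main}(a) applies. A cycle with at most one chord has no $\Kg_4$ minor, so the last claim follows from Prop.~\ref{prop:necessary}.
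\end{proof}

A complete core is natural when all trajectories stop close to the attractor. In this case the weights are explicit and the directions of the lines can be prescribed. The formula is a low-rank construction in the spirit of \citet{babecki2022}.

\begin{proposition}\label{prop:complete}
Let $H=\Kg_K$ and let $\lambda$ be admissible. Let $\bz_1,\dots,\bz_K$ be pairwise independent vectors that span $\R^d$ and sum to zero. Put $\bar s=\sum_ks_k$, $c=\min_ks_k/\bar s$ and $C=\sum_k\bz_k\bz_k^T/s_k$. The core weights
\begin{equation}\label{eq:complete}
w_{kl}=\frac1{1-c}\Big(\frac{s_ks_l}{\bar s}+c\,\bz_k^TC^{-1}\bz_l\Big)
\end{equation}
are positive and give a linear embedding with $\by_k=\bz_k/s_k$. For the path weights of Eq.~\ref{eq:expweights}, with $\lambda=1$ and $T=\max_k(t^k_{p_k}-t^k_1)$,
\[
\frac{\lambda_{d+1}}{\lambda_d}\ge1+e^{-2\alpha T}\,\frac{\min_kp_k}{\sum_kp_k}.
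\]
\end{proposition}
\begin{proof}
Let $Z$ have rows $\bz_k^T$, and let $s=(s_1,\dots,s_K)^T$. The matrix $\Pi=S^{-1/2}ZC^{-1}Z^TS^{-1/2}$ is an orthogonal projection. Hence $2\Pi-I$ is orthogonal, and $|\bz_k^TC^{-1}\bz_l|\le\frac12\sqrt{s_ks_l}$ for $k\ne l$. Since $c\le\sqrt{s_ks_l}/\bar s$, the weights are positive. Since $Z^T\one=0$, their Laplacian is
\[
L_H=\frac1{1-c}\Big(S-\frac{ss^T}{\bar s}-c\,ZC^{-1}Z^T\Big).
\]
For $Y=S^{-1}Z$ we have $s^TY=0$ and $Z^TY=C$, so $L_HY=SY$. On vectors that are $S$-orthogonal to $\one$ and to the columns of $Y$, the matrix $L_H$ acts as $S/(1-c)$. Thus Prop.~\ref{prop:reduction} applies with this $c$. For the weights of Eq.~\ref{eq:expweights} we have $R=e^{\alpha T}$ and $p_k\le s_k\le Rp_k$. The bound follows from $R/(R-c)\ge1+c/R$.
\end{proof}

The bound depends only on the longest duration and on the proportions of the lengths. It does not deteriorate when all trajectories are sampled proportionally more finely.

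\section{Limits of Unit Weights}\label{sec:unit}
Thm.~\ref{thm:main} changes the weights. The following result shows that some change is needed, even in the plane and for any 2-connected core.

\begin{proposition}\label{prop:unit}
Let $H$ be 2-connected, let all weights of $G$ equal $1$, and let all $p_k\ge3$.
\begin{enumerate}
\item[(a)] An eigenvector with nonzero eigenvalue is never a nonzero geometric sequence along a path. In particular, at a constant sampling rate no embedding is exact.
\item[(b)] If $\lambda_1$ is simple, then for every $d\ge2$ the embedding by eigenvectors of $\lambda_1,\dots,\lambda_d$ either bends some path or maps two paths into the first coordinate axis.
\item[(c)] The eigenvalue $\lambda_1$ is simple for all but at most $KN^{K-1}$ of the $N^K$ length vectors in $\{3,\dots,N+2\}^K$.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{app:unit}.\end{proof}

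With unit weights, the lowest eigenvectors thus place the paths on distinct lines for at most a fraction $K/N$ of the length vectors. With the core weights of Thm.~\ref{thm:main} they do so for all of them.

\section{Extending the Embedding to the Basin of Attraction}\label{sec:basin}
So far the embedding is defined only on the samples. To extend it we use Theorem~2 of \citet{kvalheim2025}, in the following form.

\begin{quote}
Let $\bx^*$ be an asymptotically stable equilibrium, with basin $\mathcal B$, of a complete $C^\infty$ vector field on $\R^d$ with flow $\tilde\Phi^t$. There is a homeomorphism $h:\mathcal B\to\R^d$ with $h\circ\tilde\Phi^t=e^{-t}h$ for all $t$. If $d\neq5$, it can be chosen to be a $C^\infty$ diffeomorphism from $\mathcal B\setminus\{\bx^*\}$ to $\R^d\setminus\{0\}$.
\end{quote}

The bounded field $\bff/(1+\|\bff\|^2)$ is complete and has the same oriented orbits as $\bff$. Hence the orbits of $\bff$ in $\mathcal B\setminus\{\bx^*\}$ are parametrized by a sphere $\mathbb S^{d-1}$. For $d=2$ this gives them a cyclic order, defined up to reversal.

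\begin{theorem}\label{thm:basin}
Let the embedding be exact with rate $\alpha$, and of the same dimension $d$ as the state. If $d=2$, assume that the rays through $\by_1,\dots,\by_K$ have the same cyclic order as the sampled orbits, up to reversal. Then there is a homeomorphism $\psi$ from $\mathcal B$ onto an open subset of $\R^d$ such that
\[
\psi(\bx^*)=0,\qquad \psi(\bx^k_n)=\bu^k_n,\qquad \psi(\Phi^t\bx)=e^{-\alpha t}\psi(\bx)\quad(\bx\in\mathcal B,\ t\ge0).
\]
If $d\ne5$, then $\psi$ is a $C^\infty$ diffeomorphism away from $\bx^*$. If $\bff$ is complete, then $\psi(\mathcal B)=\R^d$.

For $d=2$ the condition on the order is necessary. It holds automatically when $H$ is the cycle that joins the trajectories in the cyclic order of their orbits.
\end{theorem}
\begin{proof}See Appendix~\ref{app:basin}.\end{proof}

Thus, for every asymptotically stable equilibrium and any $K\ge d+1$ trajectories on distinct orbits, the lowest nonconstant eigenvectors of a weighted Laplacian are the sample values of linearizing coordinates on the whole basin. The attractor is the origin of the embedding. Smoothness at $\bx^*$ cannot be required in general: if $\psi$ is a $C^1$ diffeomorphism near $\bx^*$, differentiating the conjugacy gives $D\bff(\bx^*)=-\alpha I$.

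\section{Results}
We give three examples that can be checked by hand.

\begin{example}[Unequal lengths]
Let $H$ be a triangle and $(p_1,p_2,p_3)=(2,3,4)$. Take a constant step $\Delta t$ with $e^{-\alpha\Delta t}=1/2$. Eq.~\ref{eq:expweights} gives the successive path weights $2,6,14$, and the masses are $(3,7,15)$. The core weights $s_ks_l/\bar s$ are $w_{12}=21/25$, $w_{13}=45/25$ and $w_{23}=105/25$. Then $\lambda_1=\lambda_2=1$, and in a suitable basis the embedded paths are
\[
(10,14),(5,7);\qquad(0,-12),(0,-6),(0,-3);\qquad(-8,0),(-4,0),(-2,0),(-1,0).
\]
Each sample is half of the preceding one.
\end{example}

\begin{example}[Spectral gap on the cycle]
Let $H$ be a cycle with $K\ge4$, and let all paths have $N$ samples at the same times, over a duration $T$. The unit cycle has eigenvalues $\kappa_j=4\sin^2(\pi j/K)$.

With unit weights on $G$, the vector $\cos((n-\frac12)\theta)e^{2\pi ijk/K}$ is an eigenvector when
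\[
\kappa_j\cos((N-\tfrac12)\theta)=2\sin(\theta/2)\sin(N\theta).
\]
For each $j=1,\dots,K-1$ there is a root in $(0,\pi/(2N-1))$, and it satisfies $N\theta\to\pi/2$ as $N\to\infty$. Deleting the terminal nodes and using interlacing gives $\lambda_K\ge2-2\cos(\pi/(2N-1))$, so these roots account for $\lambda_1,\dots,\lambda_{K-1}$. Hence $\lambda_3/\lambda_2\to1$.

Now use Eq.~\ref{eq:expweights} and give each edge of the cycle the weight $s_1/\kappa_1$. Then $\mu_1=\mu_2=1$ and $\mu_3=4\cos^2(\pi/K)\ge2$. Eq.~\ref{eq:gap} with $c=1/2$ gives $\lambda_3/\lambda_2\ge1+\frac12e^{-\alpha T}$ for every $N$.
\end{example}

\begin{example}[The converse stops at dimension three]\label{ex:k33}
Let $H$ be the complete bipartite graph with two sides of three nodes. Take identical paths, and give each core edge the weight $s_1/3$. Then $\mu_1=\dots=\mu_4=1$ and $\mu_5=2$. The $\by_k$ form two triangles, centered at the origin, in complementary planes of $\R^4$. The embedding is therefore linear. But $H$ has only nine edges, so it has no $\Kg_5$ minor.
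\end{example}

\section{Discussion \& Conclusion}
The linear embedding of \citet{fichera2022} needs neither equal lengths, nor a cyclic core, nor dimension two, once the core is weighted. Weighting the paths as well turns straight lines into solutions of a stable linear DS, and these extend to coordinates on the basin.

Some limitations remain. We assume that the graph is given, and we do not analyze its recovery from unlabeled samples. For a general core the weights come from the implicit function theorem, and some of the lines may be nearly parallel. On a complete core, Prop.~\ref{prop:complete} avoids both drawbacks. Finitely many trajectories do not determine $\psi$, so Thm.~\ref{thm:basin} guarantees that a linearizing interpolant exists, and not that a given regression method finds it. Finally, by Example~\ref{ex:k33} the minor condition is not necessary in dimension four, and we leave open the description of all suitable cores for $d\ge4$.

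\appendix

\section{Proof of Prop.~\ref{prop:reduction} from Sec.~\ref{sec:embedding}}\label{app:reduction}
Let $L_k$ be the Laplacian of path $k$ alone. By Lem.~\ref{lem:recursion}, $L_k\phi^k$ equals $\lambda\phi^k$ at the non-terminal nodes. Its last entry is $-\lambda\sum_{n<p_k}\phi^k_n=\lambda-s_k$. Hence
\begin{equation}\label{eq:profile}
L_k\phi^k=\lambda\phi^k-s_ke_{p_k}.
\end{equation}
For $y\in\R^K$, define its \emph{lift} $u$ by $u^k_n=\phi^k_ny_k$. By Eq.~\ref{eq:profile}, $(L-\lambda I)u$ vanishes at the non-terminal nodes and equals $(L_H-S)y$ at the terminal ones. In particular,
\begin{equation}\label{eq:lift}
u^T(L-\lambda I)u=y^T(L_H-S)y .
\end{equation}
By Lem.~\ref{lem:recursion}, every solution of $Lu=\lambda u$ is a lift. So lifting is an isomorphism from $\ker(L_H-S)$ to $\ker(L-\lambda I)$. Everything up to here holds for any admissible $\lambda$.

We now use the ground-state identity, as in Barta's inequality. For $v,\chi\in\R^{p_k}$ with $\chi>0$, expanding edge by edge gives
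\[
v^TL_kv-\sum_n\frac{(L_k\chi)_n}{\chi_n}v_n^2=\sum_{n<p_k}w^k_n\chi_n\chi_{n+1}\Big(\frac{v_n}{\chi_n}-\frac{v_{n+1}}{\chi_{n+1}}\Big)^2\ge0 .
\]
Take $\chi=\phi^k-c\one$. It is positive, and $L_k\chi=L_k\phi^k$. Since $\phi^k_n/(\phi^k_n-c)\ge R/(R-c)$, Eq.~\ref{eq:profile} gives
\[
v^TL_kv\ge\frac{\lambda R}{R-c}\|v\|^2-\frac{s_k}{1-c}v_{p_k}^2 .
\]
Now let $v$ be any vector on $G$, with terminal entries $y$. Summing over the paths and adding the core,
\[
v^TLv\ge\frac{\lambda R}{R-c}\|v\|^2+y^T\Big(L_H-\frac{S}{1-c}\Big)y .
\]
The last term is nonnegative when $y$ is $S$-orthogonal to the eigenvectors of $\mu_0,\dots,\mu_d$. This imposes $d+1$ linear conditions on $v$, so the Courant--Fischer theorem gives Eq.~\ref{eq:gap}. At most $d+1$ eigenvalues of $L$ therefore lie in $[0,\lambda]$. They are $0$ and the $d$ copies of $\lambda$ obtained by lifting.

\section{Proof of Prop.~\ref{prop:core} from Sec.~\ref{sec:embedding}}\label{app:core}
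Since $H$ is connected, the sets defining the minor can be enlarged to a partition $B_0,\dots,B_d$ of its nodes into connected sets. The set $E_{ij}$ of edges between $B_i$ and $B_j$ is nonempty for $i\ne j$. Put $m_i=\sum_{k\in B_i}s_k$, $m=(m_0,\dots,m_d)^T$ and $\bar s=\sum_im_i$.

Give each edge $e$ inside some $B_i$ the weight $q_e/\varepsilon$, and each $e\in E_{ij}$ the weight $\eta_{ij}\omega_e$. All these parameters are positive, and $\sum_{e\in E_{ij}}\omega_e=1$. Step~1 works for any fixed $q$ and $\omega$, which are chosen in Step~3.

\paragraph{Step 1: the multiplicity.}
Write
\[
L_H-S=\varepsilon^{-1}L_{\rm in}+X(\eta),
\]
where $L_{\rm in}$ is the Laplacian of the inner edges with weights $q_e$, and $X(\eta)$ is the Laplacian of the other edges minus $S$. Let $J$ be the $K\times(d+1)$ indicator matrix of the partition. Its columns span $\ker L_{\rm in}$. Let the columns of $W$ be an orthonormal basis of the orthogonal complement, and let $\Gamma=W^TL_{\rm in}W$, which is positive definite. If $K=d+1$, the terms containing $W$ are absent.

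In the basis $[J,W]$, the second diagonal block of the form $L_H-S$ is $\varepsilon^{-1}\Gamma+W^TXW$. It is positive definite for small $\varepsilon>0$ and bounded $\eta$. Its Schur complement is
\[
F(\eta,\varepsilon)=J^TXJ-\varepsilon\,J^TXW(\Gamma+\varepsilon W^TXW)^{-1}W^TXJ ,
\]
which is analytic near $\varepsilon=0$. We have $F(\eta,0)=\Lambda(\eta)-\diag(m)$, where $\Lambda(\eta)$ is the Laplacian of $\Kg_{d+1}$ with weights $\eta_{ij}$.

We solve
\begin{equation}\label{eq:rankone}
F(\eta,\varepsilon)+aa^T=0
\end{equation}
for $\eta$ and $a\in\R^{d+1}$. At $\varepsilon=0$ a solution is $\eta^0_{ij}=m_im_j/\bar s$ and $a^0=m/\sqrt{\bar s}$. The derivative in $(\eta,a)$ at this point is
\[
(\dot\eta,\dot a)\mapsto\Lambda(\dot\eta)+a^0\dot a^T+\dot a\,(a^0)^T .
\]
Suppose that this matrix vanishes. Multiplying by $\one$ on both sides gives $\one^T\dot a=0$. Multiplying on one side then gives $\dot a=0$, and so $\dot\eta=0$. The derivative is thus injective. There are $\binom{d+1}2+d+1$ unknowns, which is the dimension of the space of symmetric matrices of order $d+1$, so it is bijective.

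The implicit function theorem gives smooth solutions $\eta(\varepsilon)$ and $a(\varepsilon)$ of Eq.~\ref{eq:rankone}, with $\eta(\varepsilon)>0$ and $a(\varepsilon)\ne0$ for small $\varepsilon$. By additivity of inertia, for small $\varepsilon>0$ the matrix $L_H-S$ has exactly one negative eigenvalue and nullity $d$. Since $\mu_0=0$, this means $\mu_1=\dots=\mu_d=1<\mu_{d+1}$.

\paragraph{Step 2: the embedding to first order.}
Let the columns of $Z(\varepsilon)$ be a smooth basis of $a(\varepsilon)^\perp=\ker F$. Let $\bz_0,\dots,\bz_d\in\R^d$ be the rows of $Z(0)$. Up to a factor, their only linear relation is $\sum_jm_j\bz_j=0$. As $d\ge2$, they are pairwise independent. Since $W\Gamma^{-1}W^T$ is the pseudoinverse $L_{\rm in}^+$, a basis matrix of $\ker(L_H-S)$ is
\begin{align*}
Y&=JZ(\varepsilon)-\varepsilon W(\Gamma+\varepsilon W^TXW)^{-1}W^TXJZ(\varepsilon)\\
&=JZ(\varepsilon)-\varepsilon L_{\rm in}^+X(\eta^0)JZ(0)+O(\varepsilon^2).
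\end{align*}
Its row $\by_k$ tends to $\bz_i$ for $k\in B_i$. So rows from different parts are independent for small $\varepsilon$.

Let $k\ne l$ lie in the same part $B_i$. Put $g=L_{\rm in}^+(e_k-e_l)$, which is supported on $B_i$. For $v\in B_i$, row $v$ of $X(\eta^0)JZ(0)$ is
\[
\sum_{j\ne i}\ \sum_{e\in E_{ij},\,e\ni v}\eta^0_{ij}\omega_e(\bz_i-\bz_j)-s_v\bz_i .
\]
Let $v(e)$ be the end of $e\in E_{ij}$ in $B_i$, and put $\gamma_j=\sum_{e\in E_{ij}}\omega_eg_{v(e)}$. Then
\[
\by_k\wedge\by_l=(\by_k-\by_l)\wedge\by_l=\varepsilon\,\frac{m_i}{\bar s}\Big(\sum_{j\ne i}\gamma_jm_j\bz_j\Big)\wedge\bz_i+O(\varepsilon^2).
\]
By uniqueness of the relation among the $\bz_j$, the leading term vanishes only if the numbers $\gamma_j$, $j\ne i$, are all equal. It remains to choose $q$ and $\omega$ so that this happens for no pair $k,l$.

\paragraph{Step 3: the choice of $q$ and $\omega$.}
Fix $k\ne l$ in $B_i$. At least two nodes lie outside $B_i$, and $H$ is 2-connected. By Menger's theorem there are two node-disjoint paths from $\{k,l\}$ to the complement of $B_i$. Stop each just before it first leaves $B_i$. We obtain disjoint, possibly trivial, paths in $B_i$ from $k$ to a node $k'$ and from $l$ to a node $l'$. Both $k'$ and $l'$ have neighbors outside $B_i$.

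Let $L_{B_i}(q)$ be the block of $L_{\rm in}$ on $B_i$. Then
\[
g_{k'}-g_{l'}=(e_{k'}-e_{l'})^T\big(L_{B_i}(q)+\one\one^T\big)^{-1}(e_k-e_l)
\]
is a rational function of $q$. We claim that it is not identically zero. Grow the two paths into two disjoint trees that cover $B_i$, and join the trees by one edge. Evaluate the function at $q=1$ on the resulting spanning tree and $q=0$ elsewhere. Then $g$ is the potential of a unit current from $k$ to $l$. It drops by $1$ across the joining edge. On the tree of $k$ it is at least the value at the upper end of that edge, and on the tree of $l$ it is at most the value at the lower end. So $g_{k'}-g_{l'}\ge1$, which proves the claim. We can therefore fix $q>0$ such that $g_{k'}\ne g_{l'}$ for all the finitely many pairs $k,l$.

The parameter $\omega$ ranges over a product of open simplices, one for each $E_{ij}$. For a fixed pair $k,l\in B_i$, the $\gamma_j$ are affine functions on different factors of this product, and there are $d\ge2$ of them. If they were identically equal, they would all be one and the same constant. Evaluating at the vertices of the simplices, $g$ would then take a single value on all nodes of $B_i$ that have an outside neighbor. This contradicts $g_{k'}\ne g_{l'}$. Hence the $\gamma_j$ are all equal only on a proper, possibly empty, affine subspace. Choose $\omega$ outside these finitely many subspaces. For small $\varepsilon>0$, all rows of $Y$ are then pairwise independent.

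\section{Proof of Prop.~\ref{prop:necessary} from Sec.~\ref{sec:embedding}}\label{app:necessary}
Take a linear embedding and put $\lambda=\lambda_1$. By Lem.~\ref{lem:recursion}, $P^k_n(\lambda)=\phi^k_n/\phi^k_1>0$, so $\lambda$ is admissible. Let $M=L_H-S$. Since $L-\lambda I$ has one negative eigenvalue, Eq.~\ref{eq:lift} and the isomorphism following it give these properties:
\begin{enumerate}
\item[(i)] $M$ is symmetric, and for $k\neq l$ the entry $M_{kl}$ is negative on the edges of the connected graph $H$ and zero otherwise;
\item[(ii)] $M$ has at most one negative eigenvalue;
\item[(iii)] $M$ has nullity $d$, and the rows $\by_k$ of a basis matrix $Y$ of its kernel are pairwise independent.
\end{enumerate}
We derive both conclusions from (i)--(iii) alone. They imply $K\ge d+1$, since $M\ne0$.

\paragraph{2-connectivity.}
Suppose that $H-v$ is disconnected. By (ii), the principal submatrix $M_U$ is positive semi-definite for some component $U$ of $H-v$. Suppose that $M_U$ is singular. By the Perron--Frobenius theorem it has a positive null vector, which we extend by zero to a vector $x$. Then $(Mx)_k=0$ for all $k\ne v$, and $(Mx)_v<0$. This is impossible: $\by_v\ne0$ implies that row $v$ of $M$ is a combination of the other rows.

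So $M_U$ is invertible. The rows of $MY=0$ indexed by $U$ then show that $\by_k$ is a multiple of $\by_v$ for each $k\in U$. This contradicts (iii).

\paragraph{The minor.}
Let $d\ge3$ and use induction on $K$. A simple graph of minimum degree at least three has a $\Kg_4$ minor \citep{dirac1952}. As $H$ is 2-connected, we may thus assume that some node $v$ has exactly two neighbors $a,b$. By (iii),
\[
M_{vv}\by_v=-M_{va}\by_a-M_{vb}\by_b\ne0,
\]
so $M_{vv}\ne0$. Let $M'$ be the Schur complement obtained by eliminating $v$. It agrees with $M$ outside the block indexed by $\{a,b\}$. Its kernel is the restriction of $\ker M$, so it satisfies (iii).

Suppose that $M_{vv}>0$. Then $M'$ satisfies (ii), and $M'_{ab}=M_{ab}-M_{va}M_{vb}/M_{vv}<0$. So $M'$ satisfies (i) for the graph obtained by contracting the edge $va$, and the induction hypothesis gives the minor.

Suppose instead that $M_{vv}<0$. By (ii), $M'$ is positive semi-definite. Since $d\ge3$, it has a null vector $x\ne0$ with $x_a=x_b=0$. Let $|x|$ be its entrywise absolute value. By (i), $|x|^TM'|x|\le x^TM'x=0$, and so $M'|x|=0$. Since $H-v$ is connected, it has a node $j$ outside the support of $x$ and adjacent to that support. Then $(M'|x|)_j<0$, a contradiction.

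\section{Proof of Prop.~\ref{prop:unit} from Sec.~\ref{sec:unit}}\label{app:unit}
By Lem.~\ref{lem:recursion}, an eigenvector vanishes on a path exactly when its first entry on that path is zero. Dropping the index of the path, we have
\begin{equation}\label{eq:three}
u_1-u_2=\lambda u_1,\qquad u_2-u_3=\lambda(2-\lambda)u_1 .
\end{equation}

\paragraph{Part (a).}
Eq.~\ref{eq:three} gives $u_1u_3-u_2^2=-\lambda u_1^2$. This is nonzero when $\lambda\ne0$ and $u_1\ne0$.

\paragraph{Part (b).}
Let $u$ be the eigenvector of $\lambda_1$. It is nonzero on at least two paths. Indeed, if it were supported on path $k$, the equation at a core neighbor of $k$ would give $u^k_{p_k}=0$. The equations along path $k$, read backwards, would then give $u=0$.

Consider a path with $u_1\ne0$, and another of the chosen eigenvectors $v$, with eigenvalue $\lambda'>\lambda_1$. By Eq.~\ref{eq:three}, the first two steps of the path in the coordinates $(u,v)$ have determinant $\lambda_1\lambda'(\lambda_1-\lambda')u_1v_1$. If the path is straight, then $v_1=0$ for every such $v$, and the path lies in the first axis. So if no path is bent, at least two lie in that axis.

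\paragraph{Part (c).}
Call a length vector \emph{$k$-exceptional} if $\lambda_1$ is multiple and some eigenvector of $\lambda_1$ is nonzero on path $k$. Whenever $\lambda_1$ is multiple, this holds for some $k$. It therefore suffices to fix $k$ and the other lengths, and to show that at most one value of $p_k$ is $k$-exceptional.

Let $L'$ be the principal submatrix of $L$ on the nodes outside path $k$. It does not depend on $p_k$, and it is irreducible because $H-k$ is connected. Let $\lambda$ be its second smallest eigenvalue. Interlacing gives $\lambda_1\le\lambda$. If $\lambda_1$ is multiple, one of its eigenvectors vanishes on path $k$. This vector restricts to an eigenvector of $L'$ whose entries sum to zero. By the Perron--Frobenius theorem, $\lambda_1$ is not the smallest eigenvalue of $L'$. Hence $\lambda_1=\lambda$.

Suppose that two values $p<p'$ of $p_k$ are $k$-exceptional. Both then have $\lambda_1=\lambda$. Take the span of the two lowest eigenvectors of an isolated path on $p'$ nodes, and extend each vector in it to the rest of $G$ by its terminal value. This preserves the Laplacian form and does not decrease the norm. By Courant--Fischer, $\lambda\le2-2\cos(\pi/p')$. So $\lambda=2-2\cos\theta$ with $0<\theta\le\pi/p'$.

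By Eq.~\ref{eq:cos}, each of the two graphs has an eigenvector of $\lambda$ with entries $b_n=\cos((n-\frac12)\theta)$ on path $k$. Deleting the non-terminal nodes of path $k$ gives the same graph in both cases. Let $L^\circ$ be its Laplacian, let $u,u'$ be the restrictions of the two eigenvectors, and let $e$ be the indicator of the terminal node $k$. Then
\[
(L^\circ-\lambda I)u=(b_{p-1}-b_p)e,\qquad(L^\circ-\lambda I)u'=(b_{p'-1}-b_{p'})e .
\]
Since $e^Tu=b_p$, $e^Tu'=b_{p'}$ and $L^\circ$ is symmetric,
\[
0=b_{p-1}b_{p'}-b_{p'-1}b_p=\sin\theta\,\sin((p-p')\theta).
\]
This is impossible, because $0<\theta\le(p'-p)\theta<\pi$.

\section{Proof of Thm.~\ref{thm:basin} from Sec.~\ref{sec:basin}}\label{app:basin}
\paragraph{Construction.}
Let $h$ be the homeomorphism of Kvalheim and Sontag for the field $\bff/(1+\|\bff\|^2)$, so that $h(\bx^*)=0$. For $\bx\ne\bx^*$ write $h(\bx)=e^{\xi}\sigma$, with $\xi\in\R$ and $\sigma\in\mathbb S^{d-1}$. The orbits are the level sets of $\sigma$. Along the flow of $\bff$ we have $\dot\xi=-(1+\|\bff\|^2)$. The continuous function
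\[
\tau(\bx)=\int_0^{\xi}\frac{dr}{1+\|\bff(h^{-1}(e^r\sigma))\|^2}
\]
therefore satisfies $\tau(\Phi^t\bx)=\tau(\bx)-t$. It has $\partial\tau/\partial\xi>0$. Since $\bff$ is bounded on the compact set $\{\|h\|\le1\}$, we have $\tau\to-\infty$ as $\bx\to\bx^*$.

The points $\sigma_k=\sigma(\bx^k_{p_k})$ are distinct, and so are the unit vectors $\by_k/\|\by_k\|$. There is a diffeomorphism $g$ of $\mathbb S^{d-1}$ with $g(\sigma_k)=\by_k/\|\by_k\|$ for all $k$. For $d\ge3$, this holds because the diffeomorphisms of a connected manifold of dimension at least two act transitively on $K$-tuples of distinct points. For $d=2$, it follows from the condition on the order. Choose a smooth function $b>0$ on the sphere with $b(\sigma_k)=\|\by_k\|e^{-\alpha\tau(\bx^k_{p_k})}$, and set
\[
\psi(\bx)=e^{\alpha\tau(\bx)}\,b(\sigma)\,g(\sigma),\qquad\psi(\bx^*)=0 .
\]
This map is continuous. It is injective, since the direction of $\psi(\bx)$ determines $\sigma$ and its norm then determines $\xi$. By invariance of domain, it is a homeomorphism onto an open set. It satisfies $\psi\circ\Phi^t=e^{-\alpha t}\psi$ and $\psi(\bx^k_{p_k})=\by_k$. By exactness,
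\[
\psi(\bx^k_n)=e^{\alpha(t^k_{p_k}-t^k_n)}\by_k=\bu^k_n .
\]
If $d\ne5$, then $(\xi,\sigma)$ are smooth coordinates away from $\bx^*$. Since $\partial\tau/\partial\xi>0$, the map $\psi$ is a diffeomorphism there. If $\bff$ is complete, $\tau$ takes every real value on each orbit, so $\psi$ is onto $\R^d$.

\paragraph{The order in the plane.}
Any $\psi$ as in the theorem maps each orbit into an open ray, and the image contains an initial segment of that ray. By injectivity, distinct orbits go to distinct rays. So $\psi$ induces a continuous injection of the circle of orbits into the circle of directions. Such a map preserves cyclic order up to reversal, which proves necessity.

Finally, let $H$ be the cycle $1,2,\dots,K$. We show that the rays occur in this order. This is known for such null-space embeddings \citep[cf.][]{lovasz2017}, and we include the short argument. The matrix $M=L_H-S$ satisfies (i)--(iii) of Appendix~\ref{app:necessary}. Taking the determinant of row $k$ of $MY=0$ with $\by_k$ gives
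\[
w_{k,k+1}\det(\by_k,\by_{k+1})=w_{k-1,k}\det(\by_{k-1},\by_k).
\]
These determinants are nonzero, so they all have the same sign. The direction of $\by_k$ thus turns monotonically, by angles in $(0,\pi)$. It suffices to show that it winds only once.

Suppose that it winds at least twice. A generic linear functional of the $\by_k$ gives a null vector $x$ of $M$ with no zero entries and at least two maximal arcs of positive entries. Let $x'$ and $x''$ be the restrictions of $x$ to two of these arcs, extended by zero. The arcs are not adjacent, so $x'^TMx''=0$. Each arc is bordered by negative entries, so
\[
x'^TMx'=-x'^TM(x-x')<0,
\]
and likewise for $x''$. Then $M$ has two negative eigenvalues, which contradicts (ii).

\end{document}
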